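\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\overline{\mathbb B}}
\newcommand{\T}{\mathrm T}

\begin{document}

\title{\bf A short proof of the stability criteria for split equality and split feasibility problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.}
Huong, Xu, and Yen found normal cone conditions under which the solution maps of the split equality and split feasibility problems are Lipschitz-like with respect to the matrices, and showed that these conditions are necessary at nonzero solutions. Their proofs rest on a coderivative criterion of Mordukhovich. We prove both theorems in full from the definitions. If the Lipschitz-like property fails, then separating two convex sets and passing to a limit gives a vector that violates the condition. Conversely, such a vector defines a rank-one perturbation that removes all solutions near a given nonzero one. No derivatives, coderivatives, variational principles, or open mapping theorems are used.
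\end{quote}

\section{Introduction}

Consider nonempty closed convex sets $C\subset\R^n$ and $Q\subset\R^m$. For $A\in\R^{m\times n}$, the \textit{split feasibility problem} (SFP) of Censor and Elfving~\cite{CE} asks for an element of
\begin{equation}\label{S1}
S_1(A):=\{x\in C\,:\,Ax\in Q\}.
\end{equation}
For $A\in\R^{l\times n}$ and $B\in\R^{l\times m}$, the \textit{split equality problem} (SEP), due to Moudafi and his coauthors (see~\cite{Moudafi}), asks for an element of
\begin{equation}\label{S}
S(A,B):=\{(x,y)\in C\times Q\,:\,Ax=By\}.
\end{equation}
When the matrices are known only approximately, one wants solutions to persist and to move at most in proportion to the error. Aubin's \textit{Lipschitz-like property}~\cite{Aubin} of the maps $S_1(\cdot)$ and $S(\cdot)$ expresses this requirement.

Huong, Xu, and Yen~\cite[Theorems~3.1 and~4.1]{HXY} gave a normal cone condition for each map that implies this property and, at a nonzero solution, is equivalent to it. They write each problem as a generalized equation, compute a derivative and a coderivative, verify a surjectivity property, and apply a criterion of Mordukhovich~\cite[Theorem~4.2(ii)]{Mor04}. The same method is used in~\cite{HXY2} for nonhomogeneous problems; see also~\cite{HY,YY} for linear constraint systems. More general perturbations are treated by Uderzo~\cite{Uderzo}, who obtains sufficient conditions from subdifferential calculus and error bounds based on Ekeland's variational principle.

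The closest classical work is that of Robinson~\cite{Rob75,Rob76}. For (SFP) with a reference matrix $\bar A$, the condition of~\cite{HXY} is the dual form of his regularity condition $0\in{\rm int}\,(\bar A(C)-Q)$. Sufficiency can therefore also be derived in three stages. One passes to the interiority condition by separation, deduces an error bound from the Robinson--Ursescu theorem~\cite{Rob76,Ursescu}, and shows that the bound is uniform over nearby matrices. The classical converse allows the right-hand side to be perturbed, which is not possible in~\eqref{S1} and~\eqref{S}.

\textit{Our aim is to prove both theorems of~\cite{HXY} with separation as the only tool.} The point is to separate in the perturbed problem, on a ball where it has no solution. The normal cone condition can then be used as it stands, and the interiority condition, the error bound, and its perturbation are not needed. Necessity follows from one explicit perturbation of the matrix. We also reverse the order of~\cite{HXY} and begin with (SFP). Both assertions for (SEP) are then special cases, so no argument has to be made twice.

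The criteria belong to~\cite{HXY}, and the devices that we combine have precedents. Convex combinations are used to obtain distance estimates in~\cite{Rob76}. Taking a limit of unit dual vectors is a usual step in proofs of regularity criteria (see~\cite{Mor06}). Rank-one perturbations are familiar from work on the distance to ill-posedness of conic systems~\cite{Renegar,Pena}. The product space form of (SEP) appears in~\cite[Section~3]{XC} and is mentioned in~\cite{HXY}.

Section~\ref{Prelim} contains the definitions and the separation theorem. Sections~\ref{SFP} and~\ref{SEP} deal with (SFP) and (SEP), respectively, and Section~\ref{Concl} concludes.

We use Euclidean norms for vectors and the induced operator norms for matrices. The closed ball with center $a$ and radius $\rho\ge0$ is $\B(a,\rho)$, and $\B:=\B(0,1)$. For a matrix $M$, we write $M^\T$ for its transpose, $M(\Omega)$ for the image of a set $\Omega$, and $M^{-1}(\Omega):=\{u\,:\,Mu\in\Omega\}$ for the preimage.

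\section{Preliminaries}\label{Prelim}

The \textit{normal cone} to a convex set $\Omega\subset\R^n$ at $\bar x\in\Omega$ is
$$N(\bar x;\Omega):=\{v\in\R^n\,:\,\langle v,x-\bar x\rangle\le0,\ \forall x\in\Omega\}.$$
For convex sets, this is the same as the limiting normal cone used in~\cite{HXY}.

A set-valued map $\Phi$ between finite-dimensional normed spaces is called \textit{Lipschitz-like} at $(\bar w,\bar x)$, where $\bar x\in\Phi(\bar w)$, when
\begin{equation}\label{Lip}
\Phi(w')\cap V\subset\Phi(w)+\ell\|w'-w\|\B,\quad\forall w,w'\in U,
\end{equation}
for some $\ell>0$ and some neighborhoods $U$ of $\bar w$ and $V$ of $\bar x$. The property does not depend on the choice of norms.

We need the following textbook case of the separation theorem, and we include its usual proof.

\begin{theorem}[See {\cite[Section~11]{Rock}}]\label{sep}
If $P,Q\subset\R^m$ are disjoint nonempty convex sets, with $P$ compact and $Q$ closed, then some unit vector $z$ satisfies $\langle z,p-q\rangle\ge0$ for all $p\in P$ and $q\in Q$.
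\end{theorem}

\begin{proof}
The closed convex set $P-Q$ has a point $d_0$ of least norm, and $d_0\neq0$. For $d\in P-Q$ and $s\in(0,1]$ we have $\|d_0+s(d-d_0)\|^2\ge\|d_0\|^2$. Expanding, dividing by $s$, and letting $s\to0$ gives $\langle d_0,d\rangle\ge\|d_0\|^2$. Take $z=d_0/\|d_0\|$.
\end{proof}

\section{Split Feasibility Problems}\label{SFP}

Here $C$ and $Q$ are fixed, and the matrix $A$ in~\eqref{S1} ranges over $\R^{m\times n}$. The statement to be proved is the following.

\begin{theorem}[{\cite[Theorem~4.1]{HXY}}]\label{thmSFP}
Let $\bar A\in\R^{m\times n}$ and $\bar x\in S_1(\bar A)$. The condition
\begin{equation}\label{conSFP}
\big(\bar A^\T\big)^{-1}\big(-N(\bar x;C)\big)\cap N(\bar A\bar x;Q)=\{0\}
\end{equation}
is sufficient for $S_1(\cdot)$ to be Lipschitz-like at $(\bar A,\bar x)$. When $\bar x\ne0$, it is also necessary.
\end{theorem}

A small example shows the geometry behind the proof.

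\begin{example}
Let $C$ be the closed unit disc in $\R^2$, $Q=[1,+\infty)$, $\bar A=(1\ \ 0)$, and $\bar x=(1,0)$. The vector $z=-1$ violates~\eqref{conSFP}, and it separates $\bar A(C)=[-1,1]$ from $Q$. For $0<t<1$, the matrix $\bar A+tz\bar x^\T=(1-t\ \ \ 0)$ pulls the two sets apart, and the solution $\bar x$ disappears.
\end{example}

In general, the vectors that violate~\eqref{conSFP} are exactly the nonzero vectors that separate $\bar A(C)$ from $Q$.

\begin{lemma}\label{lemZ}
A vector $z\in\R^m$ lies in the left-hand side of~\eqref{conSFP} if and only if
\begin{equation}\label{Z}
\langle z,\bar Ax-y\rangle\ge0,\quad\forall x\in C,\ \forall y\in Q.
\end{equation}
\end{lemma}

\begin{proof}
The inclusions $\bar A^\T z\in-N(\bar x;C)$ and $z\in N(\bar A\bar x;Q)$ say that
$$\langle z,\bar Ax-\bar A\bar x\rangle\ge0\quad(x\in C),\qquad
\langle z,\bar A\bar x-y\rangle\ge0\quad(y\in Q).$$
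The sum of these inequalities is~\eqref{Z}. Conversely, they are the cases $y=\bar A\bar x$ and $x=\bar x$ of~\eqref{Z}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thmSFP}]
(\textit{Sufficiency}) Assume that $S_1(\cdot)$ is not Lipschitz-like at $(\bar A,\bar x)$. By Lemma~\ref{lemZ}, it is enough to find $z\neq0$ satisfying~\eqref{Z}.

For each integer $k\ge1$, property~\eqref{Lip} fails with $U=\B(\bar A,\frac1{2k})$, $V=\B(\bar x,1)$, and $\ell=k^2$. Hence there are $A_k,A_k'\in\B(\bar A,\frac1{2k})$ and $x_k\in S_1(A_k')\cap\B(\bar x,1)$ such that
\begin{equation}\label{empty}
S_1(A_k)\cap\B(x_k,kt_k)=\emptyset,\quad\mbox{where } t_k:=k\|A_k'-A_k\|\le1.
\end{equation}
Since $x_k\in S_1(A_k')\setminus S_1(A_k)$, we have $t_k>0$. By~\eqref{empty}, the nonempty compact convex set $A_k\big(C\cap\B(x_k,kt_k)\big)$ does not meet $Q$. So Theorem~\ref{sep} gives a unit vector $z_k$ with
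\begin{equation}\label{zk}
\langle z_k,A_ku-v\rangle\ge0,\quad\forall u\in C\cap\B(x_k,kt_k),\ \forall v\in Q.
\end{equation}
Let $z$ be the limit of a convergent subsequence of $(z_k)$. Then $\|z\|=1$.

Fix $x\in C$ and $y\in Q$. For $k\ge\|x-\bar x\|+1$ we have $\|x-x_k\|\le k$, so by convexity
$$u:=(1-t_k)x_k+t_kx\in C\cap\B(x_k,kt_k),\qquad v:=(1-t_k)A_k'x_k+t_ky\in Q.$$
Inserting these points in~\eqref{zk} and dividing by $t_k$, we obtain
$$\langle z_k,A_kx-y\rangle\ \ge\ \frac{1-t_k}{t_k}\,\big\langle z_k,(A_k'-A_k)x_k\big\rangle\ \ge\ -\frac{\|x_k\|}{k}.$$
As $A_k\to\bar A$ and $(x_k)$ is bounded, the limit along the subsequence is~\eqref{Z}.

\smallskip
(\textit{Necessity}) Let $\bar x\ne0$ and assume that~\eqref{conSFP} fails. By Lemma~\ref{lemZ}, some $z\ne0$ satisfies~\eqref{Z}. For $t>0$ put
$$A(t):=\bar A+t\,z\bar x^\T.$$
If $x\in S_1(A(t))$, then~\eqref{Z} with $y=A(t)x$ reads $-t\|z\|^2\langle\bar x,x\rangle\ge0$. Thus $\langle\bar x,x\rangle\le0$, and therefore
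\begin{equation}\label{far}
\|x-\bar x\|\ge\|\bar x\|>0,\quad\forall t>0,\ \forall x\in S_1(A(t)).
\end{equation}
Since $A(t)\to\bar A$ as $t\to0$, for every $\ell>0$ we get $\bar x\notin S_1(A(t))+\ell\|\bar A-A(t)\|\B$ for all small $t>0$. Hence $S_1(\cdot)$ is not Lipschitz-like at $(\bar A,\bar x)$.
\end{proof}

\begin{remark}\label{more}
The proof gives somewhat more than the statement.
\begin{itemize}
\item[(a)] The radius of $V$ can be any $\rho>0$, provided one takes $k\ge\|x-\bar x\|+\rho$. So, under~\eqref{conSFP}, every bounded set $V$ admits $U$ and $\ell$ for which~\eqref{Lip} holds.
\item[(b)] By~\eqref{far}, if $\bar x\neq0$, then~\eqref{conSFP} already follows from inner semicontinuity, that is, from ${\rm dist}(\bar x,S_1(A))\to0$ as $A\to\bar A$.
\end{itemize}
\end{remark}

Examples in~\cite{HXY} show that~\eqref{conSFP} is not necessary when $\bar x=0$. The next one shows that $\bar A$ and the two normal cones do not even determine the answer in that case.

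\begin{example}\label{zero}
For $p\in\{2,4\}$, let $C=\{(\xi_1,\xi_2)\in\R^2:\xi_2\ge\xi_1^p\}$, $Q=\{0\}\subset\R$, $\bar A=(0\ \ 1)$, and $\bar x=0$. In both cases $N(\bar x;C)=\{0\}\times(-\infty,0]$, and~\eqref{conSFP} fails. For $A=(a\ \ b)$ near $\bar A$, put $\lambda=-a/b$. If $p=2$, then $S_1(A)$ is the segment from $0$ to $(\lambda,\lambda^2)$. Its endpoint is locally Lipschitz in $A$, so $S_1(\cdot)$ is Lipschitz-like at $(\bar A,0)$. If $p=4$, the endpoint is $\sqrt[3]{\lambda}\,(1,\lambda)$. For $A=(-\lambda\ \ 1)$ and $\lambda\to0$, it tends to $0$, but its distance from $S_1(\bar A)=\{0\}$ is at least $\|A-\bar A\|^{1/3}$. So $S_1(\cdot)$ is not Lipschitz-like at $(\bar A,0)$.
\end{example}

\section{Split Equality Problems}\label{SEP}

We now let both matrices in~\eqref{S} vary, again with $C$ and $Q$ fixed.

\begin{theorem}[{\cite[Theorem~3.1]{HXY}}]\label{thmSEP}
Let $\bar A\in\R^{l\times n}$, $\bar B\in\R^{l\times m}$, and $(\bar x,\bar y)\in S(\bar A,\bar B)$. The condition
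\begin{equation}\label{conSEP}
\big(\bar A^\T\big)^{-1}\big(-N(\bar x;C)\big)\cap\big(\bar B^\T\big)^{-1}\big(N(\bar y;Q)\big)=\{0\}
\end{equation}
is sufficient for $S(\cdot)$ to be Lipschitz-like at $\big((\bar A,\bar B),(\bar x,\bar y)\big)$. When $(\bar x,\bar y)\ne(0,0)$, it is also necessary.
\end{theorem}

\begin{proof}[\bf Proof of Theorem~\ref{thmSEP}]
The map $(A,B)\mapsto M:=[\,A\ \ {-B}\,]$ is a linear isomorphism of $\R^{l\times n}\times\R^{l\times m}$ onto $\R^{l\times(n+m)}$, and
$$S(A,B)=\big\{u\in C\times Q\,:\,Mu\in\{0\}\big\}.$$
Up to this isomorphism, which does not affect the Lipschitz-like property, $S(\cdot)$ is the solution map of (SFP) for the sets $C\times Q\subset\R^{n+m}$ and $\{0\}\subset\R^l$. Put $\bar M=[\,\bar A\ \ {-\bar B}\,]$ and $\bar u=(\bar x,\bar y)$. From the definitions,
$$\bar M^\T z=(\bar A^\T z,-\bar B^\T z),\qquad N(\bar u;C\times Q)=N(\bar x;C)\times N(\bar y;Q),\qquad N(0;\{0\})=\R^l.$$
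So condition~\eqref{conSFP} for this problem at $(\bar M,\bar u)$ is exactly~\eqref{conSEP}, and both assertions follow from Theorem~\ref{thmSFP}.
\end{proof}

The same identification carries Remark~\ref{more} over to (SEP).

\section{Conclusion}\label{Concl}

The two criteria of Huong, Xu, and Yen (Theorems~\ref{thmSFP} and~\ref{thmSEP}) come down to one geometric fact. If the solution map of (SFP) is not Lipschitz-like, then a hyperplane separates $\bar A(C)$ from $Q$, and any such hyperplane yields a rank-one perturbation that destroys stability at a nonzero solution. Proving this takes only convexity and compactness in Euclidean space. When the condition fails at the zero solution, Example~\ref{zero} shows that stability depends on finer properties of the sets than their normal cones at that point.

\begin{thebibliography}{99}

\bibitem{Aubin} Aubin, J.-P.: Lipschitz behavior of solutions to convex minimization problems. Math. Oper. Res. 9, 87--111 (1984)

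\bibitem{CE} Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms 8, 221--239 (1994)

\bibitem{HXY} Huong, V.T., Xu, H.-K., Yen, N.D.: Stability analysis of split equality and split feasibility problems. J. Global Optim.; cited from arXiv:2410.16856 (2024)

\bibitem{HXY2} Huong, V.T., Xu, H.-K., Yen, N.D.: Stability of nonhomogeneous split equality and split feasibility problems with possibly nonconvex constraint sets. Optimization (2025), doi:10.1080/02331934.2025.2508499

\bibitem{HY} Huyen, D.T.K., Yen, N.D.: Coderivatives and the solution map of a linear constraint system. SIAM J. Optim. 26, 986--1007 (2016)

\bibitem{Mor04} Mordukhovich, B.S.: Coderivative analysis of variational systems. J. Global Optim. 28, 347--362 (2004)

\bibitem{Mor06} Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation, I: Basic Theory. Springer, Berlin (2006)

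\bibitem{Moudafi} Moudafi, A.: A relaxed alternating CQ-algorithm for convex feasibility problems. Nonlinear Anal. 79, 117--121 (2013)

\bibitem{Pena} Pe\~na, J.: Understanding the geometry of infeasible perturbations of a conic linear system. SIAM J. Optim. 10, 534--550 (2000)

\bibitem{Renegar} Renegar, J.: Linear programming, complexity theory and elementary functional analysis. Math. Program. 70, 279--351 (1995)

\bibitem{Rob75} Robinson, S.M.: Stability theory for systems of inequalities. Part I: Linear systems. SIAM J. Numer. Anal. 12, 754--769 (1975)

\bibitem{Rob76} Robinson, S.M.: Regularity and stability for convex multivalued functions. Math. Oper. Res. 1, 130--143 (1976)

\bibitem{Rock} Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)

\bibitem{Uderzo} Uderzo, A.: On Lipschitzian properties of multifunctions defined implicitly by ``split'' feasibility problems. arXiv:2603.29703 (2026)

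\bibitem{Ursescu} Ursescu, C.: Multifunctions with convex closed graph. Czechoslovak Math. J. 25, 438--441 (1975)

\bibitem{XC} Xu, H.-K., Cegielski, A.: The Landweber operator approach to the split equality problem. SIAM J. Optim. 31, 626--652 (2021)

\bibitem{YY} Yao, W., Yang, X.: Lipschitz-like property for linear constraint systems. J. Optim. Theory Appl. 199, 1281--1296 (2023)

\end{thebibliography}

\end{document}
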